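# Sparse approximation by the ℓ₁-based method on a designed overcomplete basis

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the ℓ₁-based method, that is, the LASSO followed by least squares, can approximate Gaussian data when the overcomplete basis is designed for it. For a random basis, Nakanishi-Ohno, Obuchi, Okada and Kabashima predicted that the required basis size is exponential in the inverse distortion, whereas a polynomial size suffices for exhaustive search. We prove that a designed basis of polynomial size suffices for the ℓ₁-based method at every compression rate $r$.

For every $r\ge1/2$, the smallest distortion over all bases of aspect ratio $\alpha$ is $\alpha^{1/(1-r)+o(1)}$ as $\alpha\to0$. For $r=1/2,1/3,1/4,\dots$ it is $\alpha^{2r/(1-r)+o(1)}$, which matches exhaustive search on its own best basis. Such a match is impossible when $r>1/2$. At the remaining rates we attain at least three quarters of the exponent of exhaustive search.

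These results let the regularization coefficient depend on the data. When it is fixed in advance, we show that a quasi-polynomial size suffices, and that every basis of bounded susceptibility needs a stretched-exponential size.

## I. Introduction

Sparse approximation represents a vector in $\mathbb R^M$ by $rM$ vectors taken from an overcomplete basis (OCB) of size $N=M/\alpha$. A larger basis allows a smaller distortion $\epsilon$, at a speed that depends on how the vectors are selected. For a Gaussian OCB, the replica analysis of [1] gives

$$
\epsilon_0\propto\alpha^{2r/(1-r)},\qquad \epsilon_1^{\rm LS}\propto 1/\ln(1/\alpha)\qquad(\alpha\to0). \tag{1}
$$

The first formula is for exhaustive search. The second is for ℓ₁-norm regularization followed by least squares (LS). The ℓ₁-based method thus needs an exponentially larger basis.

Formula (1) does not tell us whether this loss belongs to the method or to the random basis. We therefore optimize over the basis. The exponential loss then disappears, but a polynomial loss remains whenever $r>1/2$, and we determine its exponent exactly.

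Section II defines the problem and reviews earlier work. Section III proves a lower bound for all bases and constructs bases that approach it. Section IV treats a regularization coefficient that does not depend on the data, and section V concludes. The longer technical arguments are given in the appendices.

## II. Problem setting

### A. Sparse approximation using a designed overcomplete basis

The data vector is $y\sim\mathcal N(0,I_M)$. The basis $A=(a_1,\dots,a_N)$ is any real matrix with $M$ rows and $N\le M/\alpha$ columns, chosen before $y$ is seen. For $0<r<1$ and $0<\alpha\le1$ we write

$$
k=\lfloor rM\rfloor,\qquad \rho=\frac r{1-r},\qquad L=\ln\frac1\alpha .
$$

The distortion of a set $S$ of columns after LS is

$$
\epsilon(S)=\frac1{2M}\operatorname{dist}(y,\operatorname{span}A_S)^2 .
$$

"With high probability" refers to $M\to\infty$ with $r$ and $\alpha$ fixed. The positive constants $c,C$ depend only on $r$ and may change from line to line.

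### B. Methods

The ℓ₀-based method attains $\epsilon_0=\min_{|S|\le k}\epsilon(S)$. The ℓ₁-based method takes $S$ to be the support of a LASSO solution [2],

$$
\hat\xi\in\arg\min_\xi\Big\{\tfrac12\|y-A\xi\|^2+\lambda\|\xi\|_1\Big\}. \tag{2}
$$

In [1], $\lambda$ is adjusted so that the support has the prescribed size. Several values may do this. We define $\epsilon_1^{\rm LS}$ as the smallest $\epsilon(S)$ over all $\lambda>0$ and all solutions with $|S|\le k$.

We use the standard geometry of (2) [3]. Put $K_A=\{u:\|A^{\rm T}u\|_\infty\le1\}$. The residual $u=y-A\hat\xi$ is the Euclidean projection of $y$ onto $\lambda K_A$.

For a face $F$ of a polyhedron $K$, the *cell* of $F$ is the sum of the relative interiors of $F$ and of its normal cone. The cells are open and cover almost all of space. On the cell of $F$, the Jacobian $J_K$ of the projection onto $K$ is the orthogonal projector onto the direction space of $F$.

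We call $A$ *simple* if, at every point of $K_A$, the columns whose constraints are tight are linearly independent. Columns drawn independently from densities on the unit sphere form a simple basis almost surely. For a simple basis the solution of (2) is unique, and on every cell

$$
|S|=M-\operatorname{tr}J_{\lambda K_A}(y),\qquad 2M\epsilon(S)=\|J_{\lambda K_A}(y)\,y\|^2 . \tag{3}
$$

### C. Related work

Covering arguments bound the distortion of exhaustive search on any basis [4–6]. Akçakaya and Tarokh [5] also asked for bases that approach this bound and admit fast selection algorithms.

Sepehri and Harris [7] identified the possible LASSO supports with faces of a polytope and counted them by McMullen's upper bound theorem [8]. They deduced that model selection fails for models of size greater than $M/2$. Our Theorem 1 combines their count with the covering argument.

The main contribution is the construction of Theorem 2. To our knowledge, no basis was previously known to give the ℓ₁-based method a polynomially decaying distortion. The construction draws on three earlier ideas:

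- lifted polyhedral approximations of the ball [9];
- the relation between maxout networks and extended formulations [10];
- recursive constructions with exponentially many linear pieces, known for polytopes [11], LASSO paths [12] and neural networks [13].

## III. Analysis of ideal performance

Two exponents appear in the results:

$$
\gamma(r)=\rho+\min(\rho,1)=\frac{\min(2r,1)}{1-r},\qquad 
\gamma_*(r)=\rho+\frac1{\lceil1/\rho\rceil}. \tag{4}
$$

They coincide for all $r\ge1/2$ and for $r=1/3,1/4,\dots$. In all cases $\tfrac34\gamma\le\gamma_*\le\gamma$.

### A. A limit shared by all bases

**Theorem 1.** *For every sequence of bases, $\epsilon_1^{\rm LS}\ge c\,\alpha^{\gamma(r)}$ with high probability.*

*Proof.* By repeating columns we may assume $N=\lfloor M/\alpha\rfloor$. Take a solution of (2) whose support $S$ has at most $k$ elements. Put

$$
E=\{j:|a_j^{\rm T}u|=\lambda\}\supseteq S,\qquad W=\operatorname{span}A_E .
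$$

We have $A_E^{\rm T}u=\lambda s$ for a sign vector $s$. This determines the projection of $u$ onto $W$ up to the factor $\lambda$. Hence $y$ lies in the sum of $\operatorname{span}A_S$, a line, and $W^\perp$, and this subspace depends only on $(S,E,s)$.

Almost surely, $y$ avoids each of these finitely many subspaces that is proper. Therefore $\dim W\le k+1$, simultaneously for all $\lambda$ and all such solutions. Also, $2M\epsilon(S)\ge\operatorname{dist}(y,W)^2$.

We count the possible spaces $W$ in two ways. First, $W$ is spanned by at most $k+1$ columns, which gives at most $(eN/(k+1))^{k+1}$ possibilities.

Second, $W$ is either $\{0\}$ or the span of the face of $\operatorname{conv}\{\pm a_j\}$ exposed by $u$. By the upper bound theorem [8], a $D$-dimensional polytope with $v$ vertices has no more faces than the cyclic polytope with the same parameters. That polytope is simplicial and has at most $2\binom v{\lfloor D/2\rfloor}$ facets. This gives at most $2^{M+1}\binom{2N}{\lfloor M/2\rfloor}$ possibilities.

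The smaller of the two counts is at most $C^M\alpha^{-M\min(r,1/2)-1}$. The bound $\Pr(\chi_D^2\le xD)\le(ex)^{D/2}$ now yields

$$
\Pr(\epsilon_1^{\rm LS}\le\epsilon)\le C^M\alpha^{-M\min(r,1/2)-1}(C\epsilon)^{(M-k-1)/2}.
$$

Since $\gamma(1-r)/2=\min(r,1/2)$, the right side tends to zero for $\epsilon=c\alpha^\gamma$ with $c$ small. ∎

### B. A basis of polynomial size

**Theorem 2.** *Fix $r\in(0,1)$ and a sufficiently small $\alpha$. There are simple bases with unit columns such that, with high probability, some $\lambda$ gives a support with*

$$
|S|=k,\qquad \epsilon(S)\le C L\,\alpha^{\gamma_*(r)} .
$$

*If the exponent is replaced by $2/\lceil1/\rho\rceil$, then $\lambda$ can also be confined to within a factor of two of a deterministic value.*

The proof has two parts. We first show that the LASSO can evaluate the gradient of an arbitrary maxout network. We then build a network whose gradient is a fine quantization of its input.

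#### 1. From a network to a basis

A *network* on $\mathbb R^m$ consists of units

$$
z_l(x)=\max_j\ \ell_{lj}(x,z_1,\dots,z_{l-1}),\qquad l=1,\dots,p,
$$

and an output $\psi(x)$ that is affine in $(x,z_1,\dots,z_p)$. The functions $\ell_{lj}$ are affine and are called *pieces*. No convexity is required of $\psi$.

We call $x$ a *regular zero* if $\psi(x)=0$, every unit has a unique maximizing piece at $x$, and $x^{\rm T}\nabla\psi(x)\ne0$.

**Lemma 1.** *Consider a network with $p$ units and $P$ pieces in total, and put $M=m+p+4$. Let $\mathcal I\subseteq(0,\infty)$ be an open interval and let $\Delta>0$. Let $\pi$ be the probability that $t\sim\mathcal N(0,I_m)$ has a regular zero $\mu t$ with $\mu\in\mathcal I$ and*

$$
\operatorname{dist}\big(t,\mathbb R\,\nabla\psi(\mu t)\big)^2<\Delta .
$$

*Then there are $\lambda_0>0$ and a simple basis of at most $2P+4M$ unit columns with the following property. With probability at least $\pi-1/M$, some $\lambda$ with $\lambda_0/\lambda\in\mathcal I$ gives $|S|=p+5$ and $2M\epsilon(S)<\Delta$.*

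The proof is in Appendix B1. Each unit uses up one coordinate of $y$ and one selected column. The remaining $m$ coordinates are approximated along the single direction $\nabla\psi$.

#### 2. Quantization and parameters

For an integer $B\ge1$ put $R=2\sqrt B$. For $1\le b\le B$, let $Q_b$ be rounding to the nearest point of

$$
T_b=\Big\{R\sum_{i=1}^b\pm2^{-i}\Big\}.
$$

These are the midpoints of $2^b$ equal subintervals of $[-R,R]$. Apart from ties, which have probability zero,

$$
Q_B(t)-Q_b(t)=R\sum_{i=b+1}^B\pm2^{-i}. \tag{5}
$$

For a standard Gaussian $Z$ we have $|Z-Q_B(Z)|\le R2^{-B}+(|Z|-R)_+$ and $\mathbb E(|Z|-R)_+^2\le e^{-R^2/2}$. Hence

$$
\mathbb E\,(Z-Q_B(Z))^2\le10B\,4^{-B}. \tag{6}
$$

Put $d=\lceil1/\rho\rceil$. Let $b$ be the largest integer for which $n=2^{db}$ satisfies $10n\le1/\alpha$, and set

$$
B=\max\{b,\ \lceil db\gamma_*/2\rceil-1\}.
$$

Then $B4^{-B}\le CL\alpha^{\gamma_*}$.

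Put $p=k-5$ and $m=M-k+1$, so that $M=m+p+4$. Let $m'$ be the largest multiple of $d$ not exceeding $\min\{m-1,d(p-3)\}$, and let

$$
h=\lfloor(p-3-m'/d)/2\rfloor .
$$

Then $m-m'=O(1)$ and $h/m'\to(\rho-1/d)/2$. Either $B=b$ or $B-b<db(\rho-1/d)/2$. In both cases $m'(B-b)\le hdb$ for large $M$.

Let $\delta(t)\in\mathbb R^m$ have entries $Q_B(t_i)-Q_b(t_i)$ for $i\le m'$, and zero otherwise. By (5), it is a sum of $m'(B-b)$ fixed vectors with variable signs. Divide these vectors into $h$ groups of at most $db$ each. List the possible signed sums of group $l$ as $\delta_{l,0},\dots,\delta_{l,n-1}$, with repetitions if necessary. Then $\|\delta_{l,j}\|_\infty\le R$, and

$$
\delta(t)=\sum_{l=1}^h\delta_{l,j_l} \tag{7}
$$

for suitable digits $j_1,\dots,j_h$ depending on $t$.

We append a check digit

$$
j_{h+1}=h(n-1)-\sum_{l\le h}j_l ,
$$

and set $\delta_{h+1,j}=0$. Digit $l$ takes $n_l$ values, where $n_l=n$ for $l\le h$ and $n_{h+1}=h(n-1)+1$.

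#### 3. The network

The network will compute the first $b$ bits of each coordinate directly. It will read the digits $j_l$, which carry the remaining bits, from the overall scale of its input. That scale is controlled by $\lambda$.

Choose $\Lambda_{h+1},\dots,\Lambda_1$, in this order, so that

$$
\Lambda_l-1\ge2M^4n_l\prod_{i>l}\Lambda_i^{n_i}. \tag{8}
$$

The first unit is $a=M^3|x_m|$. Starting from $\sigma_0=1$, define two units for each $l=1,\dots,h+1$:

$$
z_l^{(q)}=\max_{0\le j<n_l}\big\{ja+\delta_{l,j}^{\rm T}x-q\Lambda_l^{\,j}\sigma_{l-1}\big\}\quad(q=1,2),
\qquad \sigma_l=z_l^{(1)}-z_l^{(2)} . \tag{9}
$$

Next divide the first $m'$ coordinates into blocks $I$ of size $d$, and add the units

$$
z_I=\max_{\tau\in T_b^d}\big\{\tau^{\rm T}x_I-\tfrac12\|\tau\|^2\sigma_{h+1}\big\}. \tag{10}
$$

Put $g(s)=\max_{\tau\in T_b}(\tau s-\tau^2/2)$, so that $g'=Q_b$ almost everywhere. Define

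$$
\Psi(\theta)=\mathbb E\big[g(\theta Z)+\theta Z\,(Q_B(Z)-Q_b(Z))\big].
$$

The output of the network is

$$
\psi=\sum_Iz_I+\sum_{l=1}^{h+1}\big(2z_l^{(1)}-z_l^{(2)}\big)-h(n-1)a-m'\Psi(1)\,\sigma_{h+1}. \tag{11}
$$

After adding at most one constant unit, there are exactly $p$ units. The number of pieces satisfies $P\le pn+2hn+2\le3Mn$. Therefore $2P+4M\le10Mn\le M/\alpha$, as required.

#### 4. Proof of Theorem 2

With high probability, $t\sim\mathcal N(0,I_m)$ satisfies $1/M\le|t_m|\le M$ and $\|t\|_1\le2M$. Take the digits of $t$ from (7), and put

$$
\bar\sigma_l=\prod_{i\le l}\Lambda_i^{j_i},\qquad \sigma=\bar\sigma_{h+1},\qquad x=\theta\sigma t,\quad \tfrac12<\theta<2 .
$$

For large $M$ we then have $4\sigma<a\le2M^4\sigma$ and $|\delta_{l,j}^{\rm T}x|\le a/4$ for all $l,j$.

*The units (9) select the digits $j_l$.* Suppose inductively that $\sigma_{l-1}=\bar\sigma_{l-1}$. For either value of $q$, piece $j_l$ exceeds each piece $j<j_l$ by at least $a/2-2\bar\sigma_l>0$. It exceeds each piece $j>j_l$ by more than $(\Lambda_l-1)\bar\sigma_l-n_la$, which is nonnegative by (8).

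Thus $j_l$ is the unique maximizer, and throughout a neighborhood of $x$,

$$
\sigma_l=\bar\sigma_l,\qquad 2z_l^{(1)}-z_l^{(2)}=j_la+\delta_{l,j_l}^{\rm T}x .
$$

The check digit cancels all multiples of $a$ in (11). For $x'$ near $x$, it follows that

$$
\psi(x')=\sigma\sum_{i\le m'}g(x_i'/\sigma)+\delta(t)^{\rm T}x'-m'\Psi(1)\sigma . \tag{12}
$$

Wherever the units (10) have no ties, the gradient at $x$ has entries

$$
\partial_i\psi(x)=Q_b(\theta t_i)+Q_B(t_i)-Q_b(t_i)\quad(i\le m'), \tag{13}
$$

and its other entries vanish. Since $|Q_b|\ge R2^{-b}>|Q_B-Q_b|$, every entry in (13) is nonzero and has the sign of $t_i$. Hence $x^{\rm T}\nabla\psi(x)>0$. The same inequality shows that $\Psi$ is strictly increasing on $(0,\infty)$.

*There is a regular zero with $\theta$ near 1.* Fix $\zeta\in(0,1/2)$. By (12) and the law of large numbers,

$$
\frac{\psi(\theta\sigma t)}{m'\sigma}\to\Psi(\theta)-\Psi(1)
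$$

in probability at $\theta=1\pm\zeta$. With high probability there is therefore a zero with $|\theta-1|<\zeta$.

A tie in (10) places $x$ on one of finitely many hyperplanes $x_i=\text{const}$. The zeros of the finitely many functions (12) lie on finitely many hyperplanes whose normals have $m'\ge2$ nonzero entries. The intersections have codimension two, so the ray through $t$ misses them almost surely. The zero is therefore regular.

*The gradient is close to $t$.* By (13) and the monotonicity of $Q_b$,

$$
\|t-\nabla\psi(x)\|^2\le2\sum_{i\le m'}(t_i-Q_B(t_i))^2
+2\sum_{i\le m'}\big[Q_b((1+\zeta)t_i)-Q_b((1-\zeta)t_i)\big]^2+\sum_{i>m'}t_i^2 .
$$

The mean of each term in the second sum tends to zero with $\zeta$, and the last sum has $O(1)$ terms. Choose $\zeta$ small, independently of $M$. By (6), the right side is less than $\Delta=30MB4^{-B}$ with high probability. Lemma 1 with $\mathcal I=(0,\infty)$ proves the first assertion.

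For the second assertion take $B=b$ instead. Then $\delta(t)=0$, and we may take $j_1=\dots=j_h=0$. The scale $\sigma$ is now deterministic, so Lemma 1 applies with $\mathcal I=(\sigma/2,2\sigma)$. Finally, $b4^{-b}\le CL\alpha^{2/d}$. ∎

### C. Comparison in the trade-off relation

On its best basis, exhaustive search has distortion $\alpha^{2\rho+o(1)}$. We verify this benchmark in Appendix A. Together with Theorems 1 and 2, it gives the following optimal exponents.

| $r$ | 1/4 | 1/3 | 2/5 | 1/2 | 2/3 | 3/4 |
|---|---|---|---|---|---|---|
| ℓ₀ | 2/3 | 1 | 4/3 | 2 | 4 | 6 |
| ℓ₁ + LS | 2/3 | 1 | between 7/6 and 4/3 | 2 | 3 | 4 |

For every $r\ge1/2$, the size required to reach a distortion $\epsilon\to0$ is

$$
N_{\rm req}=M\epsilon^{-(1-r)+o(1)}\quad(\ell_1+{\rm LS}),\qquad 
N_{\rm req}=M\epsilon^{-\frac{1-r}{2r}+o(1)}\quad(\ell_0).
$$

In this range, convex relaxation raises the required overcompleteness $N/M$ to the power $2r$. At $r=1/2,1/3,\dots$ it costs nothing in the exponent. At those rates the second assertion of Theorem 2 is already optimal, so $\lambda$ need only vary over a bounded range.

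## IV. Examination of performance with a fixed coefficient

The bases of Theorem 2 are extremely ill-conditioned, and $\lambda$ must be tuned finely to the data. That theorem concerns ideal performance and makes no claim about numerical cost. We now require $\lambda$ to be deterministic.

For a simple basis, (3) and Gaussian integration by parts give the degrees-of-freedom identity [3],

$$
\mathbb E|S|=M-\mathbb E\,y^{\rm T}u . \tag{14}
$$

If $\mathbb E|S|\le rM$, the Cauchy–Schwarz inequality implies $\mathbb E\|u\|^2/(2M)\ge(1-r)^2/2$. This is the limiting distortion before LS found in [1]. No design improves on that value, so any further gain must come from the LS step.

### A. A block-diagonal basis

**Theorem 3.** *Fix $r$ and a sufficiently small $\alpha$. There are simple block-diagonal bases with unit columns, and a constant $\lambda$, such that with high probability*

$$
|S|\le rM,\qquad \epsilon(S)\le\exp(-r\sqrt L/5).
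$$

A size $N=M\exp\big(O(r^{-2}\ln^2(1/\epsilon))\big)$ therefore suffices without any tuning. Each block is a net of a sphere of dimension about $4\sqrt L/r$. The proof is in Appendix B2.

### B. Well-conditioned bases

For a simple basis define the susceptibility

$$
\chi=\frac1M\,\mathbb E\operatorname{tr}(A_S^{\rm T}A_S)^{-1}=\frac1M\,\mathbb E\|\nabla_y\hat\xi\|_F^2 .
$$

It measures how strongly noise in $y$ is amplified in the coefficients. It corresponds to the order parameter $\chi_p$ of [1], whose replica value for the Gaussian basis is $r/(1-r)$ at every $\alpha$.

**Theorem 4.** *Let $A$ be simple with unit columns, let $L\ge1$, and let $\lambda$ be deterministic with $\mathbb E|S|\le rM$. Then*

$$
\mathbb E\,\epsilon(S)\ge\frac{c}{(1+\chi)L^2}.
$$

The proof is in Appendix B3. Every such basis thus needs

$$
N\ge M\exp\big(c/\sqrt{(1+\chi)\epsilon}\big)
$$

to reach a mean distortion $\epsilon$, once $(1+\chi)\epsilon$ is small. For fixed $\lambda$, the logarithmic behavior in (1) is therefore shared by all bases of bounded susceptibility, up to the power of the logarithm.

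## V. Conclusion

The exponential basis size predicted in [1] is not intrinsic to the ℓ₁-based method. A designed basis of polynomial size suffices at every compression rate. The optimal exponent is $1/(1-r)$ for all $r\ge1/2$, and it equals the exponent of exhaustive search at $r=1/2,1/3,\dots$.

Two questions remain open. At the other rates below $1/2$, we have only located the optimal exponent between $\gamma_*$ and $\gamma$. For a deterministic $\lambda$, we do not know whether the quasi-polynomial size of Theorem 3 can be made polynomial.

## Appendix A: Calculations for the ℓ₀-based method

The covering bound $\epsilon_0\ge c\alpha^{2\rho}$ [4, 5] follows from the first count in the proof of Theorem 1.

For the other direction, put $m=M-k+1$, $b=\lfloor\log_2(1/\alpha)\rfloor$ and $B=\lceil\rho b\rceil-1$, with $\alpha$ small. Then $mB\le kb$ for large $M$. Write $y=(y',t)$ with $t\in\mathbb R^m$. As in (7), the vector $Q_B(t)$ equals $\sum_{l=1}^k\delta_{l,j_l}$, where each summand comes from a fixed list of $2^b$ vectors.

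Choose $v_1,\dots,v_k$ that span $\mathbb R^{k-1}$ and sum to zero. Use the $k2^b\le M/\alpha$ columns $(v_l,\eta\delta_{l,j})$. The $k$ columns indexed by $(l,j_l)$ span a space that contains $(0,Q_B(t))$. It also contains a vector tending to $(y',0)$ as $\eta\to0$. For $\eta$ small enough, (6) gives $\epsilon_0\le CL\alpha^{2\rho}$ with high probability.

## Appendix B: Calculations for the ℓ₁-based method

### 1. Proof of Lemma 1

*Step 1: the network as a linear program.* Add the unit $z_{p+1}=\max(0,\psi)$. Suppose that $w\in\mathbb R^{p+1}$ satisfies

$$
w_l\ge\ell_{lj}(x,w_1,\dots,w_{l-1})\quad\text{for all }l,j. \tag{15}
$$

Let $e_l\ge0$ be the excess of $w_l$ over the largest right side. The pieces are Lipschitz, so induction gives a constant $D$ with

$$
|w_l-z_l(x)-e_l|\le D\sum_{i<l}e_i .
$$

Choose $\omega_{p+1}=1$ and positive weights $\omega_l\ge D\sum_{i>l}\omega_i$. Then $\sum_l\omega_l(w_l-z_l(x))\ge0$. Consequently

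$$
f(x):=\sum_l\omega_lz_l(x)=\min\Big\{\sum_l\omega_lw_l:\ w\text{ satisfies (15)}\Big\}.
$$

In particular, $f$ is convex. Near a regular zero, it is an affine function plus $\max(0,\psi)$.

Choose $R_1$ so large that requiring $\|\mu t\|_\infty<R_1$ lowers $\pi$ by less than $1/(3M)$. Choose $R_2$ larger than the maximum of $f$ on $[-R_1,R_1]^m$. The polytope

$$
\mathcal C=\{(s,x):\|x\|_\infty\le R_1,\ |s|+f(x)\le R_2\}
$$

is the projection of a polyhedron in the variables $(s,x,w)$. That polyhedron is given by $P+2m+4$ inequalities, which we write as $b_j^{\rm T}(s,x,w)\le c_j$.

*Step 2: central symmetry.* Introduce a further coordinate $s_0$ and define $\widetilde K$ by

$$
|s_0|\le1,\qquad \|w\|_\infty\le\Omega,\qquad 
|b_j^{\rm T}(s,x,w)+(\Omega-c_j)s_0|\le\Omega\quad\text{for all }j .
$$

This is a bounded intersection of at most $P+2M$ symmetric slabs in $\mathbb R^{M-1}$. Let $K'$ be its projection onto $(s_0,s,x)$.

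At $s_0=1$, the last constraints read $c_j-2\Omega\le b_j^{\rm T}(s,x,w)\le c_j$. Take $\Omega$ large enough to admit one lift of each vertex of $\mathcal C$. Then $\{1\}\times\mathcal C$ is a facet of $K'$.

Let $K_\eta$ be the image of $K'$ under $(s_0,s,x)\mapsto(\sqrt\eta\,s_0,\eta s,x)$.

*Step 3: the ray meets the right cell.* Let $(y_0,y_1,t)$ be the first $m+2$ coordinates of $y$. Suppose that $y_0>0$, that $y_1\ne0$, and that $x=\mu t$ is a regular zero as in the lemma, with $\|x\|_\infty<R_1$. Write $\pm$ for the sign of $y_1$.

The point $(1,\pm(R_2-f(x)),x)$ lies in the relative interior of an $(m-1)$-dimensional face of $K'$. The normal cone of this face is three-dimensional. It contains $n_0=(1,0,0)$, together with lifts

$$
(\beta_1,\pm1,g_1),\qquad(\beta_2,\pm1,g_2)
$$

of the normals of the two facets of $\mathcal C$ that meet there. Here $g_2-g_1=\nabla\psi(x)\neq0$, so the three vectors are linearly independent.

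Let $F_\eta$ be the corresponding face of $K_\eta$, and put

$$
n_\eta=\big(\sqrt\eta\,(\beta_1+\beta_2)/2,\ \pm1,\ \eta(g_1+g_2)/2\big).
$$

For $\kappa_0,\kappa>0$, the vector $\kappa_0n_0+\kappa n_\eta$ lies in the relative interior of the normal cone of $F_\eta$. Consider the equation

$$
\mu'(y_0,y_1,t)=\big(\sqrt\eta,\ \pm\eta(R_2-f(x')),\ x'\big)+\kappa_0n_0+\kappa n_\eta,
\qquad x'\in x+\nabla\psi(x)^\perp .
$$

For $x'$ near $x$, this is a square linear system in $(\mu',x',\kappa_0,\kappa)$. At $\eta=0$ it is nonsingular, because $t^{\rm T}\nabla\psi(x)\ne0$. Its solution there is $(\mu,x,\mu y_0,\mu|y_1|)$.

For all small $\eta$, some $\mu'\in\mathcal I$ therefore places $\mu'(y_0,y_1,t)$ in the cell of $F_\eta$. The direction space of $F_\eta$ tends to $\{(0,0)\}\times\nabla\psi(x)^\perp$. If $y_0<0$, apply the same argument to $-y$ and use the symmetry of $K_\eta$.

Put $K=K_\eta\times\{0\}\subset\mathbb R^M$. By Fatou's lemma we can fix $\eta$ so that, with probability at least $\pi-2/(3M)$, some $\mu'\in\mathcal I$ places $\mu'y$ in a cell of $K$ with

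$$
\operatorname{tr}J_K(\mu'y)=m-1,\qquad \|J_K(\mu'y)\,y\|^2<\Delta . \tag{16}
$$

*Step 4: approximation by simple bases with unit columns.* Rescale $s_0$ and $s$ in $\widetilde K$ as above, and shrink the coordinates $w$ toward zero. This gives polytopes $\{v:|\tilde b_j^{\rm T}v|\le1\text{ for all }j\}$ that converge to $K_\eta\times\{0\}\subset\mathbb R^{M-1}$.

For such a polytope, replace each $\tilde b_j$ by the two unit columns

$$
\Big(\lambda_0\tilde b_j,\ \pm\sqrt{1-\lambda_0^2\|\tilde b_j\|^2}\Big)\in\mathbb R^M .
$$

As $\lambda_0\to0$, the body $\lambda_0K_A$ converges to that polytope times $\{0\}$. An arbitrarily small perturbation on the sphere makes $A$ simple. We thus obtain simple bases $A_i$, each with at most $2P+4M$ unit columns, such that $K_i=\lambda_iK_{A_i}\to K$ in Hausdorff distance.

*Step 5: convergence of the Jacobians.* The projections onto $K_i$ are 1-Lipschitz and converge locally uniformly to the projection onto $K$. Hence $J_{K_i}\to J_K$ weakly in $L^2$ on every ball. Both Jacobians are orthogonal projectors almost everywhere, so

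$$
\|J_{K_i}-J_K\|_F^2=\operatorname{tr}J_{K_i}-2\operatorname{tr}(J_{K_i}J_K)+\operatorname{tr}J_K .
$$

The integral of the right side over any ball tends to zero. Along a subsequence, $J_{K_i}\to J_K$ almost everywhere, and hence at almost every point of almost every ray.

Cells are open, so (16) holds on an interval of values of $\mu'$ whenever it holds at one. Traces of projectors are integers. For almost every $y$ satisfying (16), there is therefore a $\mu'\in\mathcal I$ such that $\mu'y$ lies in a cell of $K_i$ and (16) holds for $K_i$, for all large $i$.

By Fatou's lemma, one fixed $i$ works with probability at least $\pi-1/M$. The support at $(\mu'y,\lambda_i)$ equals the support at $(y,\lambda_i/\mu')$. By (3), it has $M-(m-1)=p+5$ elements and satisfies $2M\epsilon(S)<\Delta$. ∎

### 2. Proof of Theorem 3

Put

$$
D=\lfloor4\sqrt L/r\rfloor,\qquad \delta=5e^{-L/D},\qquad \lambda=(1-r/2)\sqrt D .
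$$

The unit sphere of $\mathbb R^D$ has a $\delta/2$-net with at most $(5/\delta)^D=1/\alpha$ points. Perturb it to a $\delta$-net that forms a simple basis $A_0$. The polytope $K=\lambda K_{A_0}$ lies between the balls of radii $\lambda$ and $\lambda/(1-\delta^2/2)$.

Consider one block, with $y\sim\mathcal N(0,I_D)$. For small $\alpha$, the event $y\in K$ implies $\|y\|\le(1-r/4)\sqrt D$. By the chi-square Chernoff bound, its probability is at most $e^{-r^2D/16}$.

If $y\notin K$, some selected column satisfies $|a_j^{\rm T}u|=\lambda$. Since $y-u$ lies in the selected span, the squared LS residual is at most $\|u\|^2-\lambda^2\le2\delta^2D$. The mean distortion of the block is therefore at most

$$
\delta^2+e^{-r^2D/16}<e^{-r\sqrt L/5}
$$

for small $\alpha$.

For $y\notin K$, the inner ball gives $(y-u)^{\rm T}u\ge\lambda\|y-u\|$ and $\|u\|\ge\lambda$. Hence $y^{\rm T}u\ge\lambda\|y\|$. It follows that

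$$
\mathbb E\,y^{\rm T}u\ge\lambda\big(\mathbb E\|y\|-\sqrt D\,e^{-r^2D/16}\big)>(1-r)D
$$

for large $D$. By (14), the mean support size is less than $rD$.

Repeat $A_0$ on $\lfloor M/D\rfloor$ disjoint blocks of coordinates, and leave the remaining coordinates unfitted. The law of large numbers completes the proof. ∎

### 3. Proof of Theorem 4

We bound the conditional entropy of $S$, given a noisy copy of $y$, from above and from below.

*Surface area of the selection events.* Let $E_j^\pm=\{y:\pm\hat\xi_j(y)>0\}$. The map $\hat\xi$ is piecewise affine and Lipschitz. If $\hat\xi_j(y)>0$, the optimality conditions show that replacing $y$ by $y+sa_j$ adds $s$ to $\hat\xi_j$ and changes no other coefficient, for all $s\ge-\hat\xi_j(y)$.

Write $y=y_\perp+sa_j$ with $y_\perp\perp a_j$. If $E_j^+$ is nonempty, then $\hat\xi_j\to\infty$ along one line parallel to $a_j$. By the Lipschitz property, it does so along every such line. Thus $E_j^+=\{s>\vartheta(y_\perp)\}$ for a piecewise affine Lipschitz function $\vartheta$, and $\hat\xi_j=s-\vartheta(y_\perp)$ on this set.

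Let $\phi$ be the standard normal density. Since $\phi(\vartheta)=\int_\vartheta^\infty s\phi(s)\,ds$, the Gaussian surface area of $E_j^+$ is

$$
\operatorname{Per}(E_j^+)=\mathbb E\Big[\sqrt{1+\|\nabla\vartheta\|^2}\,\phi(\vartheta)\Big]
=\mathbb E\big[\|\nabla\hat\xi_j\|\,a_j^{\rm T}y\ \mathbf 1_{E_j^+}\big].
$$

The same formula holds for $E_j^-$ with $-a_j$ in place of $a_j$. Since $\mathbb E(Z^2-2L)_+\le2e^{-L}$, we also have

$$
\sum_j\mathbb E\big[(a_j^{\rm T}y)^2\mathbf 1_{j\in S}\big]\le2LM+2Ne^{-L}\le4LM .
$$

The Cauchy–Schwarz inequality now gives

$$
\sum_{j,\pm}\operatorname{Per}(E_j^\pm)\le2M\sqrt{\chi L}. \tag{17}
$$

*Upper bound on the entropy.* Put $\nu=1/(L\sqrt{1+\chi})$. Write $y=\sqrt{1-\nu^2}\,y'+\nu z$ with independent standard Gaussian vectors $y'$ and $z$. Let $\pi_j^\pm=\Pr(E_j^\pm\mid y')$.

The Gaussian isoperimetric inequality [14] states that $\operatorname{Per}(E)\ge U(\Pr(E))$, where $U=\phi\circ\Phi^{-1}$ and $\Phi$ is the normal distribution function. Applying it conditionally on $y'$ and averaging gives

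$$
\mathbb E\,U(\pi_j^\pm)\le\nu\operatorname{Per}(E_j^\pm).
$$

The binary entropy satisfies $H_2(\pi)\le C(\sqrt L\,U(\pi)+\alpha)$. To see this, assume $\pi\le1/2$ by symmetry. For $\pi\ge\alpha^2$, use $U(\pi)\ge c\pi\sqrt{\ln(1/\pi)}$. For $\pi<\alpha^2$, use $H_2(\alpha^2)\le C\alpha$.

Subadditivity of entropy and (17) therefore give

$$
H(S\mid y')\le\sum_{j,\pm}\mathbb E\,H_2(\pi_j^\pm)\le CM(\nu L\sqrt\chi+1)\le CM . \tag{18}
$$

*Lower bound on the entropy.* Put $\tau^2=2\,\mathbb E\,\epsilon(S)>0$. If $\tau\ge\nu$, the theorem holds, so assume $\tau<\nu$.

Let $p(y\mid y')$ be the conditional density of $y$. Let $q_S(y\mid y')$ be the Gaussian density that has the same marginal on $\operatorname{span}A_S$ and an independent $\mathcal N(0,\tau^2I)$ component on its orthogonal complement.

The ratio $\Pr(S\mid y')\,q_S/p$ has mean at most one. Jensen's inequality gives

$$
H(S\mid y')\ge\mathbb E\ln\frac{q_S}{p}
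\ge(M-\mathbb E|S|)\ln\frac\nu\tau-\frac{2M\,\mathbb E\,\epsilon(S)}{2\tau^2}
\ge(1-r)M\ln\frac\nu\tau-\frac M2 .
$$

Together with (18), this yields $\tau\ge c\nu$, which is the assertion. ∎
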